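\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\C{\mathbb C}
\def\cE{\mathcal E}
\def\cK{\mathcal K}
\def\cU{\mathcal U}
\def\Lie{\mathrm{Lie}}
\def\Vol{\mathrm{Vol}}
\def\dg{\big|_{\mathrm{diag}}}

\begin{document}

\title{Random Manifolds from $C^n$ Gaussian Processes Converge in $C^n$ for $n\ge 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study embeddings of a closed manifold whose coordinates are a growing number of independent, rescaled copies of a centered Gaussian process that separates points and induces a Riemannian metric. Krishnan, Taylor and Adler proved that $C^n$ sample paths give a.s.\ $C^{n-1}$ convergence of the embedded Riemannian manifolds. We prove that, for $n\ge3$, the convergence holds in $C^n$. When the limit metric is $C^{n+1}$, we obtain the sharp rate and a central limit theorem in the same topology. In dimension at least two, for non-degenerate $C^3$ processes with a $C^n$ limit metric, $C^n$ sample paths are also necessary. For $C^2$ convergence, $C^{2,\alpha}$ sample paths suffice, and an example shows that $C^2$ sample paths do not.
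\end{abstract}

\maketitle

\section{Introduction}

In \cite{KTA}, Krishnan, Taylor and Adler proved a law of large numbers for a sequence of random Riemannian manifolds built from a Gaussian process. Their theorem loses a derivative: the process is assumed to be $C^3$, and the manifolds converge in $C^2$. In this paper we recover that derivative under the same hypotheses, and show that in general no further one can be gained.

The setup is as follows. Let $f$ be a centered Gaussian process on a closed manifold $M$, inducing a Riemannian metric $g=\E\{df\otimes df\}$ and satisfying the mild conditions of Section \ref{sec:gp}. Given independent copies $f_1,f_2,\dots$ of $f$, define $h^k:M\to\R^k$ by
\begin{equation}\label{eq:embed}
h^k(x)=\frac1{\sqrt k}\,\big(f_1(x),\dots,f_k(x)\big).
\end{equation}
For large $k$ this is an embedding, and we write $g^k_E$ for the metric that $h^k(M)$ inherits from $\R^k$. Theorem 3.1 of \cite{KTA}, with the remarks following it, says that if $f$ has $C^n$ sample paths then $(h^k(M),g^k_E)$ converges to $(M,g)$ in $C^{n-1}$, almost surely (a.s.).

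The loss looks unavoidable, since the pullback $(h^k)^*g^k_E$ is built from first derivatives of $f$. However, convergence of manifolds permits any parametrisation of $h^k(M)$, and $h^k$ is not the best one. We construct another, in which the metrics are $C^n$ and converge in $C^n$, for every integer $n\ge3$. If $g$ is $C^{n+1}$, the $C^n$ error is of order $k^{-1/2}$ and is asymptotically Gaussian, and no parametrisation gives a better order, even in $C^0$. We also prove a converse: if $\dim M\ge2$, $g$ is $C^n$, and $f$ is $C^3$ and non-degenerate as in \cite{KTA}, then for $n\ge 3$ the manifolds converge in $C^n$ \emph{if and only if} the sample paths are $C^n$. The case $n=2$ is different. The $C^2$ convergence of \cite{KTA} needs only $C^{2,\alpha}$ paths, but it can fail for $C^2$ paths, even if $g$ is flat.

The closest earlier work is deterministic. Sabitov and Shefel' \cite{SS} showed that a $C^{n,\alpha}$ submanifold of Euclidean space, with $n\ge2$ and $0<\alpha<1$, has a $C^{n,\alpha}$ metric in harmonic coordinates; see also DeTurck and Kazdan \cite{DK}. The idea that coordinates can restore a derivative is theirs, and our positive result for $n=2$ is what their work would lead one to expect. At integer smoothness, however, the statement about harmonic coordinates is false; see \cite{SS} and the discussion by Lange \cite{Lange}, who recovers the missing derivative for the geodesic flow. We use instead two devices from Nash's embedding theorem \cite{Nash}, smoothing operators and normal deformations. A by-product, which we have not found in the literature, is that a closed $C^n$ submanifold of Euclidean space, $n\ge3$, has a $C^n$ parametrisation with a $C^n$ metric.

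On the probabilistic side, \cite{AKTW} gives a fluctuation bound for the local reach of a self-normalised version of \eqref{eq:embed}, assuming $C^6$ paths, and explains the motivation for the model in manifold learning. Lengths and distances in related models are studied in \cite{EH,LGG}. Our rates rest on the covariance bounds of Koltchinskii and Lounici \cite{KL}.

Section \ref{sec:prelim} sets up notation. Section \ref{sec:main} states the main results and derives the limit theorems from a deterministic proposition, which is proved in Section \ref{sec:flow}. Section \ref{sec:sharp} contains the proof of the converse and the example for $n=2$.

\section{Preliminaries}\label{sec:prelim}

Throughout, $M$ is a compact, connected manifold without boundary, of dimension $m$, with a $C^\infty$ atlas. (A $C^r$ manifold, $r\ge1$, always has a compatible one.) We write $\|\cdot\|_r$ for the $C^r$ norm of a function or tensor field, computed in a fixed finite family of relatively compact charts. We sum over repeated coordinate indices, and $c$ denotes a constant that may change from line to line.

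\subsection{Gaussian processes and their metrics}\label{sec:gp}
Our standing assumptions are that $f$ is a centered Gaussian process on $M$ with a.s.\ $C^2$ paths, that $\E\{(f(x)-f(y))^2\}>0$ for $x\ne y$, and that the induced metric \cite{AT}
\[
g_{ij}=\E\{\partial_if\,\partial_jf\}
\]
is positive definite. All of these hold in \cite{KTA}. We do not need unit variance or orientability. We call $f$ \emph{non-degenerate} if, for each $x$, the vector $(\partial_if(x),\ \partial_i\partial_jf(x):i\le j)$ has a non-singular covariance matrix. This is also assumed in \cite{KTA}, but we use it only for the converse. Write
\[
\C(x,y)=\E\{f(x)f(y)\},\qquad \C_k(x,y)=\frac1k\sum_{l=1}^kf_l(x)f_l(y),\qquad
g_k=\frac1k\sum_{l=1}^kdf_l\otimes df_l .
\]
Thus $g_k=(h^k)^*g^k_E$ whenever $h^k$ is an embedding.

\subsection{Convergence of manifolds}
By an isometry we mean a $C^1$ diffeomorphism that pulls one metric back to another. We shall repeatedly use the following classical fact.

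\begin{lemma}[\cite{CH}]\label{lem:CH}
An isometry between two $C^r$ metrics, where $r\ge1$ is an integer, is of class $C^{r+1}$.
\end{lemma}

\begin{definition}\label{def:conv}
Riemannian manifolds $(M_k,\gamma_k)$ converge to $(M,\gamma)$ in $C^n$ if, for large $k$, there are $C^1$ diffeomorphisms $H_k:M\to M_k$ such that $H_k^*\gamma_k$ and $\gamma$ are $C^n$ and $\|H_k^*\gamma_k-\gamma\|_n\to0$.
\end{definition}

Definition 2.2 of \cite{KTA} also asks that the $H_k$ be $C^n$. Ours will be $C^n$ embeddings into $\R^k$, so the positive results below hold in that sense too. The weaker requirement only strengthens the negative results.

A \emph{$C^n$ intrinsic functional} is a real valued function $F$ of $C^n$ metrics on $M$ that is continuous for $\|\cdot\|_n$ and takes equal values on isometric metrics. It is then defined on every Riemannian manifold isometric to one of these.

\subsection{Kernels}\label{sec:kernels}
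Fix an integer $n\ge2$. If $n\ge3$, put $s=n$ and $\cE=C^n(M)$. If $n=2$, fix $\alpha\in(0,1]$, put $s=2+\alpha/2$, and let $\cE$ be the closure of $C^\infty(M)$ in $C^{2,\alpha/2}(M)$; this contains $C^{2,\alpha}(M)$. In both cases $\cE$ is a separable Banach space, $s\ge n$ and $s>2$.

Let $\cK$ be the completion of the space of finite sums $K=\sum_i\lambda_i\,u_i\otimes u_i$, with $\lambda_i\in\R$ and $u_i\in\cE$, in the norm
\[
\|K\|=\sup\Big\{\Big|\sum_i\lambda_i\,p(u_i)q(u_i)\Big| :\ p,q\in\cE^*,\ \|p\|,\|q\|\le1\Big\}.
\]
This is the norm of $K$ as an operator from $\cE^*$ to $\cE$, and $\cK$ is separable. For a function on $M\times M$, let $\|\cdot\|_{a,b}$ be the supremum of its derivatives of order at most $a$ in $x$ and at most $b$ in $y$. If $P:\cE\to C^a(M)$ and $Q:\cE\to C^b(M)$ are bounded operators, then $(P\otimes Q)K=\sum_i\lambda_i(Pu_i)(x)(Qu_i)(y)$ satisfies
\begin{equation}\label{eq:tensor}
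\|(P\otimes Q)K\|_{a,b}\le c\,\|P\|\,\|Q\|\,\|K\|,
\end{equation}
because a derivative evaluated at a point is a bounded functional. So $P\otimes Q$ extends to $\cK$. In particular, each $K\in\cK$ defines a symmetric function with $\|K\|_{n,n}\le c\|K\|$, and
\[
g[K]_{ij}=\partial_{x^i}\partial_{y^j}K\dg
\]
is a symmetric tensor field with $\|g[K]\|_{n-1}\le c\|K\|$. Here $\mathrm{diag}$ denotes restriction to $y=x$.

Suppose that the paths of $f$ lie in $\cE$. Then $\E\|f\otimes f\|=\E\|f\|_\cE^2<\infty$ by Fernique's theorem, so $\C,\C_k\in\cK$, with $g[\C]=g$ and $g[\C_k]=g_k$. Moreover,
\begin{equation}\label{eq:emb}
h^k\text{ is an embedding whenever }\|\C_k-\C\|\text{ is less than some fixed }\varepsilon_0>0.
\end{equation}
Indeed, for nearby $x,y$ in a chart and $z_u=x+u(y-x)$,
\[
|h^k(x)-h^k(y)|^2=\int_0^1\!\!\int_0^1\partial_{x^i}\partial_{y^j}\C_k(z_u,z_v)\,(y-x)^i(y-x)^j\,du\,dv ,
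\]
which is at least a constant times $|x-y|^2$, since $g$ is positive definite. For the remaining pairs, the left side is uniformly close to $\E\{(f(x)-f(y))^2\}$, which is bounded away from zero.

\section{Convergence without loss of derivatives}\label{sec:main}

\subsection{The main results}
In all the following statements, $M$ and $f$ satisfy the standing assumptions of Section \ref{sec:prelim}.

\begin{theorem}\label{thm:main}
Suppose that $n\ge3$ and $f$ has a.s.\ $C^n$ sample paths, or that $n=2$ and $f$ has a.s.\ $C^{2,\alpha}$ sample paths for some $\alpha>0$. Then there is a deterministic $C^n$ diffeomorphism $\phi$ of $M$ such that $\phi^*g$ is $C^n$ and, with probability one,
\[
\big(h^k(M),g^k_E\big)\ \stackrel{C^n}{\longrightarrow}\ (M,\phi^*g).
\]
If $g$ is itself $C^n$, then $\phi$ can be taken to be the identity.
\end{theorem}

The limit is always an isometric copy of $(M,g)$. For $n=3$ the hypotheses are implied by those of \cite[Theorem 3.1]{KTA}, whose conclusion is $C^2$ convergence. The next theorem asks for one more derivative of $g$, but for nothing more of the sample paths.

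\begin{theorem}\label{thm:rate}
In the setting of Theorem \ref{thm:main}, suppose that $g$ is $C^{n+1}$. There are events $\Omega_k$, which a.s.\ occur for all large $k$, and $C^n$ diffeomorphisms $H_k:M\to h^k(M)$ defined on $\Omega_k$, with the following properties. Put $G_k=H_k^*g^k_E$ on $\Omega_k$, and $G_k=g$ otherwise.
\begin{enumerate}
\item[(a)] There is a constant $c$, independent of $k$ and $u$, such that for $1\le u\le k/c$,
\[
\P\Big\{\Omega_k\text{ occurs and }\|G_k-g\|_n\le c\sqrt{u/k}\Big\}\ \ge\ 1-e^{-u}.
\]
\item[(b)] In the space of $C^n$ tensor fields, $\sqrt k\,(G_k-g)$ converges in distribution to a centered Gaussian field. The limit has the form $Z+\Lie_Yg$, where $Y$ is a random $C^1$ vector field and $Z$ is the centered Gaussian field with the covariance of $df\otimes df$.
\item[(c)] With probability one,
\[
\limsup_{k\to\infty}\sqrt{\frac k{\log\log k}}\,\|G_k-g\|_n<\infty,
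\qquad
\limsup_{k\to\infty}\sqrt{\frac k{\log\log k}}\,\inf_H\|H^*g^k_E-g\|_0>0,
\]
where the infimum is over all $C^1$ diffeomorphisms $H:M\to h^k(M)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:F}
Let $F$ be a $C^n$ intrinsic functional. Under the assumptions of Theorem \ref{thm:main}, $F(g^k_E)\to F(g)$ a.s. Under those of Theorem \ref{thm:rate}, if $F$ is Fr\'echet differentiable at $g$, then $\sqrt k\,(F(g^k_E)-F(g))$ converges in distribution to a centered normal law, possibly degenerate.
\end{corollary}

For example, the Lipschitz--Killing curvatures treated in \cite{KTA} are integrals of smooth functions of the metric and its first two derivatives. They therefore obey a central limit theorem as soon as $f$ is $C^{2,\alpha}$ and $g$ is $C^3$.

The last two results show that the smoothness assumptions in Theorem \ref{thm:main} are needed.

\begin{theorem}\label{thm:converse}
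Let $m\ge2$ and $n\ge3$. Suppose that $f$ is non-degenerate with a.s.\ $C^3$ sample paths, and that $g$ is $C^n$. The following are equivalent.
\begin{enumerate}
\item[(i)] The sample paths of $f$ are a.s.\ $C^n$.
\item[(ii)] With probability one, $(h^k(M),g^k_E)$ converges to $(M,g)$ in $C^n$.
\item[(iii)] On an event of positive probability, $(h^k(M),g^k_E)$ is isometric, for all large $k$, to a manifold with a $C^n$ metric.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:two}
On some flat two-dimensional torus there is a Gaussian process with $C^2$ sample paths, inducing the flat metric, with the following property. For each $k\ge4$, a.s., $h^k$ is an embedding and $(h^k(M),g^k_E)$ is not isometric to any manifold with a $C^2$ metric.
\end{theorem}

To illustrate Theorem \ref{thm:converse}, take the stationary process on $\R^m/2\pi\mathbb Z^m$ with spectral weights $(1+|\xi|^2)^{-n-(m+1)/2}$, where $m\ge2$ and $n\ge3$. It is non-degenerate, its metric is flat, and its paths are $C^n$ but not $C^{n+1}$. Almost surely, the manifolds converge in $C^n$ and do not converge in $C^{n+1}$. The condition $m\ge2$ cannot be dropped, since every closed curve is isometric to a round circle.

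\subsection{Proof of Theorem \ref{thm:main}}
The geometric content of the limit theorems lies in the following deterministic result, proved in Section \ref{sec:flow}. The notation is that of Section \ref{sec:kernels}.

\begin{proposition}\label{prop:gauge}
Let $\gamma$ be a $C^{n+1}$ symmetric $2$-tensor field, and let $K^\circ\in\cK$ be such that $\gamma+g[K^\circ]$ is positive definite. There are an open ball $\cU\subset\cK$ centered at $K^\circ$ and $C^n$ diffeomorphisms $\phi^K$ of $M$, for $K\in\cU$, such that the following hold.
\begin{enumerate}
\item[(a)] The metric $G(K)=(\phi^K)^*(\gamma+g[K])$ is $C^n$, and $K\mapsto G(K)$ is continuous for $\|\cdot\|_n$.
\item[(b)] If $K^\circ=0$, then $\|G(K)-\gamma\|_n\le c\|K\|$, and there is a bounded linear map $\Lambda$ from $\cK$ to the $C^n$ tensor fields such that
\begin{equation}\label{eq:had}
\varepsilon_j^{-1}\big(G(\varepsilon_jK^j)-\gamma\big)\to\Lambda K\ \text{ in }C^n
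\quad\text{whenever }\varepsilon_j\downarrow0\text{ and }K^j\to K\text{ in }\cK.
\end{equation}
Moreover, $\Lambda K=g[K]+\Lie_Y\gamma$ for a $C^1$ vector field $Y$ depending linearly on $K$.
\end{enumerate}
\end{proposition}

Apply this with $\gamma=0$ and $K^\circ=\C$. The strong law in separable Banach spaces \cite[Corollary 7.10]{LT}, which is also the tool used in \cite{KTA}, says that averages of i.i.d.\ variables with integrable norm converge a.s.\ to their mean. Thus $\C_k\to\C$ in $\cK$ a.s. For large $k$ we then have $\C_k\in\cU$, and by \eqref{eq:emb} the map $H_k=h^k\circ\phi^{\C_k}$ is a $C^n$ embedding with image $h^k(M)$. With $\phi=\phi^{\C}$,
\[
H_k^*g^k_E=G(\C_k)\longrightarrow G(\C)=\phi^*g\quad\text{in }C^n.
\]
If $g$ is $C^n$, then $\phi$ is $C^{n+1}$ by Lemma \ref{lem:CH}. Pullback by $\phi^{-1}$ is then continuous on $C^n$ tensors, and we replace $H_k$ by $H_k\circ\phi^{-1}$. \qed

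\medskip
This proof used normality only to ensure that $\E\|f\|_\cE^2<\infty$.

\subsection{Proof of Theorem \ref{thm:rate}}
We quote a weakened form of Corollary 2 of \cite{KL}.

\begin{theorem}[\cite{KL}]\label{thm:KL}
Let $U,U_1,U_2,\dots$ be i.i.d.\ centered Gaussian elements of a separable Banach space, and let $D_k$ be the operator norm of $k^{-1}\sum_{l\le k}U_l\otimes U_l-\E\{U\otimes U\}$. There is an absolute constant $c$ such that, for $u\ge1$,
\[
\P\Big\{D_k>c\,\E\|U\|^2\big(\sqrt{u/k}+u/k\big)\Big\}\le e^{-u}.
\]
Consequently $\E D_k\le c\,k^{-1/2}\,\E\|U\|^2$.
\end{theorem}

Apply Proposition \ref{prop:gauge} with $\gamma=g$ and $K^\circ=0$, taking the radius of $\cU$ to be less than $\varepsilon_0$. Put $\Delta_k=\C_k-\C$, $\Omega_k=\{\Delta_k\in\cU\}$ and $H_k=h^k\circ\phi^{\Delta_k}$. Since $g+g[\Delta_k]=g_k$, on $\Omega_k$ we have
\[
G_k=G(\Delta_k),\qquad \|G_k-g\|_n\le c\|\Delta_k\|.
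\]
Part (a) now follows from Theorem \ref{thm:KL}.

For (b), we first show that $\sqrt k\,\Delta_k$ converges in distribution in $\cK$. Expand $f$ as a series in $\cE$ with independent standard normal coefficients \cite[Chapter 3]{LT}. Its partial sums $f^{(N)}$ satisfy $\delta_N^2=\E\|f-f^{(N)}\|_\cE^2\to0$. We may assume that $\delta_N>0$ for all $N$, as otherwise the problem is finite dimensional. With
\[
U_\pm=\delta_N^{1/2}(f+f^{(N)})\pm\delta_N^{-1/2}(f-f^{(N)}),
\]
we have $\E\|U_\pm\|_\cE^2\le c\delta_N$ and
\[
f\otimes f-f^{(N)}\otimes f^{(N)}=\tfrac14\,(U_+\otimes U_+-U_-\otimes U_-).
\]
Let $\Delta_k^{(N)}$ be defined from $f^{(N)}$ as $\Delta_k$ is from $f$. Theorem \ref{thm:KL} gives
\[
\sup_k\sqrt k\,\E\|\Delta_k-\Delta_k^{(N)}\|\le c\delta_N .
\]
For fixed $N$, $\sqrt k\,\Delta_k^{(N)}$ converges in distribution by the finite dimensional central limit theorem. So the laws of $\sqrt k\,\Delta_k$ are Cauchy in the Prokhorov metric, and converge. Testing against linear functionals shows that the limit $\mathbb W$ is centered Gaussian with the covariance of $f\otimes f$. By Skorokhod's representation and \eqref{eq:had}, $\sqrt k\,(G_k-g)$ converges in distribution to $\Lambda\mathbb W$. This proves (b), with $Z=g[\mathbb W]$.

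For (c), use the L\'evy--Ottaviani inequality
\[
\P\Big\{\max_{i\le k}\|i\Delta_i\|>3\lambda\Big\}\le3\max_{i\le k}\P\{\|i\Delta_i\|>\lambda\}
\]
with $k=2^j$, $u=2\log j$ and $\lambda=c(\sqrt{ku}+u)$. By Theorem \ref{thm:KL} the right side is at most $3j^{-2}$. Borel--Cantelli then gives $\|\Delta_k\|=O(\sqrt{\log\log k/k})$ a.s., and hence the upper bound.

For the lower bound, expand the volume element of $g_k$ about that of $g$:
\[
\Vol(h^k(M))-\Vol(M,g)=\frac1{2k}\sum_{l=1}^k\int_M\big(|df_l|_g^2-m\big)\,d\Vol_g+O(\|\Delta_k\|^2).
\]
The summands are i.i.d., centered and square integrable. Their variance is positive, since the squared Hilbert norm of a non-zero centered Gaussian vector is not constant. By the classical law of the iterated logarithm, the left side exceeds a positive constant times $\sqrt{\log\log k/k}$ infinitely often. On the other hand, for every $H$ it equals $\Vol(M,H^*g^k_E)-\Vol(M,g)$, which is at most $c\|H^*g^k_E-g\|_0$ whenever this norm is at most one. \qed

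\subsection{Proof of Corollary \ref{cor:F}}
We have $F(g^k_E)=F(H_k^*g^k_E)$ and $F(g)=F(\phi^*g)$, so the first claim follows by continuity. For the second, expand $F(G_k)$ to first order about $g$ and apply Theorem \ref{thm:rate}(b). \qed

\section{Recovering the lost derivative}\label{sec:flow}

In this section we prove Proposition \ref{prop:gauge}. The guiding observation, basic to \cite{Nash}, is that if an embedding $u$ moves with normal velocity $\dot u$, then its metric changes at the rate $-2\langle\nabla^2u,\dot u\rangle$, which contains no derivative of $\dot u$. We therefore smooth the kernel, and then undo the smoothing while moving the points of $M$ so as to cancel the tangential velocity. A dot denotes $\partial/\partial t$.

\subsection{Smoothing}
Embed $M$ smoothly in a Euclidean space, and extend each $u\in\cE$ to a compactly supported function $\tilde u$, using a fixed tubular neighbourhood projection and cutoff. Let $\rho$ be a smooth, compactly supported function with integral one and vanishing moments of orders $1,\dots,n$, and let $\rho_t$ be its rescaling to scale $t$ with the same integral. For $0<t\le1$, put $S_tu=(\rho_t*\tilde u)|_M$. Then $S_tu\to u$ in $C^n$ as $t\to0$, and for each integer $a\ge0$,
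\[
\|S_tu\|_a\le c\,t^{-(a-n)_+}\|u\|_\cE,\qquad \|\dot S_tu\|_a\le c\,t^{s-a-1}\|u\|_\cE .
\]
The second bound follows from Taylor's formula, because $\dot\rho_t$ and its derivatives annihilate polynomials of degree at most $n$.

For $K\in\cK$, put $K_t=(S_t\otimes S_t)K$ and $L_t=(\dot S_t\otimes S_t)K$, so that
\begin{equation}\label{eq:Kdot}
\dot K_t(x,y)=L_t(x,y)+L_t(y,x).
\end{equation}
By \eqref{eq:tensor},
\begin{equation}\label{eq:KL}
\|K_t\|_{a,b}\le c\,t^{-(a-n)_+-(b-n)_+}\|K\|,\qquad
\|L_t\|_{a,b}\le c\,t^{s-a-1-(b-n)_+}\|K\|.
\end{equation}
Furthermore,
\begin{equation}\label{eq:strong}
\|K_t-K\|_{n,n}\to0\quad\text{as }t\to0,\text{ uniformly on compact subsets of }\cK,
\end{equation}
since this holds for each finite sum and the operators involved are uniformly bounded.

Put $\gamma_t=\gamma+g[K_t]$. Choose a ball $\cU$ about $K^\circ$ and $\tau\in(0,1]$ so that $\gamma_t$ is uniformly positive definite for $K\in\cU$ and $0<t\le\tau$. All constants below are uniform over such $K$ and $t$.

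\subsection{The flow}
Let $\Gamma_t$ denote the Christoffel symbols of $\gamma_t$. Define a one-form, a vector field and a symmetric tensor by
\[
\omega_{t,j}=\partial_{y^j}L_t\dg,\qquad X_t^i=\gamma_t^{ij}\omega_{t,j},\qquad
B_{t,ij}=\partial_{y^i}\partial_{y^j}L_t\dg-\Gamma^p_{t,ij}\,\omega_{t,p}.
\]
These are globally defined, since $\omega_t$ and $B_t$ are the differential and the covariant Hessian of $L_t$ in its second variable. By \eqref{eq:Kdot},
\[
\dot\gamma_{t,ij}=\partial_i\omega_{t,j}+\partial_j\omega_{t,i}-2\,\partial_{y^i}\partial_{y^j}L_t\dg ,
\]
or, equivalently,
\begin{equation}\label{eq:split}
\dot\gamma_t=\Lie_{X_t}\gamma_t-2B_t.
\end{equation}
For $0<t\le\tau$, let $\phi_t$ be the $C^{n+1}$ diffeomorphisms solving
\[
\dot\phi_t=-X_t\circ\phi_t,\qquad\phi_\tau=\mathrm{id},
\]
and put $G_t=\phi_t^*\gamma_t$. Then \eqref{eq:split} gives
\begin{equation}\label{eq:Gdot}
\dot G_t=-2\,\phi_t^*B_t.
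\end{equation}
The direct bound on $\|\dot G_t\|_n$ is $O(t^{s-n-1})$, which just fails to be integrable when $s=n$. The point of the next lemma is that the offending terms are, up to integrable errors, exact derivatives in $t$.

\begin{lemma}\label{lem:key}
Fix $\delta\in(0,1)$ with $\delta\le s-2$. For $K\in\cU$ and $0<t'<t\le\tau$,
\begin{equation}\label{eq:key}
\|G_t-G_{t'}\|_n\le c\,\big(t^\delta\|K\|+\|K_t-K_{t'}\|_{n,n}\big),
\end{equation}
provided $\tau$ was chosen small enough.
\end{lemma}

\begin{proof}
Call a quantity \emph{negligible} if it is $O(t^{\delta-1}\|K\|)$. This includes $\|K\|$ times $t^{s-3}$, and $\|K\|$ times any power of $\log(e/t)$.

\emph{Step 1: the coefficients.} We use the inequality $(a-e)_++(b-e)_+\le(a+b-e)_+$, valid for $a,b,e\ge0$. By \eqref{eq:KL}, $\|\gamma_t\|_r\le c\,t^{-(r+1-n)_+}$ for $r\le n+1$. The chain rule gives the same bound for $\gamma_t^{-1}$. Hence
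\begin{equation}\label{eq:coef}
\|\Gamma_t\|_r\le c\,t^{-(r+2-n)_+}\quad(r\le n),\qquad
\|X_t\|_r\le c\,t^{s-r-1}\|K\|\quad(r\le n+1).
\end{equation}
Also $\|\dot\gamma_t\|_1\le c\|L_t\|_{2,2}\le c\,t^{s-3}$, so that $\|\dot\Gamma_t\|_0\le c\,t^{s-3}$.

A derivative of $B_t$ of order $j\le n$ is a sum of terms in which $a$ derivatives fall on the first variable of $L_t$, $b$ on the second, and $d$ on $\Gamma_t$, with $a+b+d=j$. Such a term is at most
\begin{equation}\label{eq:Bterm}
c\,t^{s-a-1-(b+2-n)_+-(d+2-n)_+}\|K\|\ \le\ c\,t^{s-a-1-(j-a+2-n)_+}\|K\|.
\end{equation}
In particular,
\begin{equation}\label{eq:B}
\|B_t\|_j\le c\,t^{s-j-1}\|K\|\qquad(j\le n).
\end{equation}
If $j=n$ and $a\le n-1$, the last exponent in \eqref{eq:Bterm} is $s-3$ for $a\le2$, and is non-negative for $a>2$. Thus every term of an $n$-th derivative of $B_t$ is negligible, except those in which all $n$ derivatives fall on the first variable of $L_t$.

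\emph{Step 2: the diffeomorphisms.} By \eqref{eq:coef}, $|\dot\phi_t|\le c\,t^{s-1}$, so points move by at most $c\tau^s$. Cover $M$ by compact subsets of the charts, and take $\tau$ so small that trajectories starting in one of these subsets stay in its chart. We may then work in a single chart. We claim that
\begin{equation}\label{eq:phi}
|D^r\phi_t|\le c\quad(1\le r\le n-1),\qquad|D^n\phi_t|\le c\log(e/t),\qquad|D^{n+1}\phi_t|\le c/t.
\end{equation}
Indeed, $\partial_tD^r\phi_t=-DX_t(\phi_t)\,D^r\phi_t-R_r$, where $DX_t$ is bounded and $R_r$ is a sum of terms
\[
D^jX_t(\phi_t)[D^{r_1}\phi_t,\dots,D^{r_j}\phi_t],\qquad 2\le j\le r,\quad r_i\ge1,\quad\textstyle\sum_ir_i=r.
\]
By induction and \eqref{eq:coef}, $R_r$ is $O(1)$ for $r\le n-1$, $O(t^{-1})$ for $r=n$, and $O(t^{-2})$ for $r=n+1$. In the last case, note that $D^n\phi_t$ occurs only with $j=2$, and that $\|X_t\|_2\le c/t$. Gronwall's inequality gives \eqref{eq:phi}.

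\emph{Step 3: the integrable terms.} By \eqref{eq:Gdot}, a derivative of $\dot G_t$ of order $r\le n$ is a linear combination of terms
\[
D^jB_t(\phi_t)[D^{r_1}\phi_t,\dots,D^{r_{j+2}}\phi_t],\qquad0\le j\le r,\quad r_i\ge1,\quad\textstyle\sum_ir_i=r+2.
\]
Those with $j\le n-1$ are negligible, by \eqref{eq:B} and \eqref{eq:phi}: the factor $D^{n+1}\phi_t$ occurs at most once, and only with $j=0$, where $\|B_t\|_0\le c\,t\|K\|$. This proves \eqref{eq:key} for derivatives of order less than $n$.

If $j=r=n$, then all the $r_i$ equal one. So, by Step 1, for a multi-index $\mu$ with $|\mu|=n$,
\begin{equation}\label{eq:top}
\partial^\mu\dot G_{t,ij}=\sum_{|\nu|=n,\ 1\le|\kappa|\le2}A_t^{\nu\kappa}\cdot\Big(\partial_x^\nu\partial_y^\kappa L_t\dg\Big)\circ\phi_t\ +\ \text{negligible terms},
\end{equation}
where each $A_t^{\nu\kappa}$ is a fixed polynomial in the entries of $D\phi_t$ and $\Gamma_t\circ\phi_t$. These entries are bounded, and
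\[
|\partial_tD\phi_t|\le c,\qquad
|\partial_t(\Gamma_t\circ\phi_t)|\le\|\dot\Gamma_t\|_0+c\|\Gamma_t\|_1\|X_t\|_0\le c\,t^{s-3}.
\]
Hence $|A_t^{\nu\kappa}|\le c$ and $|\dot A_t^{\nu\kappa}|\le c\,t^{\delta-1}$.

\emph{Step 4: the remaining terms.} Fix $\nu$ and $\kappa$, write $A_t=A_t^{\nu\kappa}$, and put $P_t=\partial_x^\nu\partial_y^\kappa K_t\dg$. Since $|\kappa|\le2\le n$, \eqref{eq:Kdot} and \eqref{eq:KL} give
\[
|P_t|\le c\|K\|,\qquad|DP_t|\le\frac{c\|K\|}t,\qquad
\Big|\dot P_t-\partial_x^\nu\partial_y^\kappa L_t\dg\Big|\le\|L_t\|_{2,n}\le c\,t^{s-3}\|K\|.
\]
In the identity
\[
\partial_t\big(A_t\,P_t(\phi_t)\big)=A_t\,\dot P_t(\phi_t)+\dot A_t\,P_t(\phi_t)+A_t\,DP_t(\phi_t)\,\dot\phi_t,
\]
the last two terms are therefore negligible, and the first differs negligibly from the corresponding summand of \eqref{eq:top}. Integrating \eqref{eq:top} from $t'$ to $t$, we find that $\partial^\mu(G_t-G_{t'})_{ij}$ is $O(t^\delta\|K\|)$ plus a finite sum of differences $A_tP_t(\phi_t)-A_{t'}P_{t'}(\phi_{t'})$. Finally,
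\[
|A_t-A_{t'}|\le c\,t^\delta,\qquad|P_t(\phi_t)-P_t(\phi_{t'})|\le c\,t^{s-1}\|K\|,\qquad|P_t-P_{t'}|\le\|K_t-K_{t'}\|_{n,n},
\]
and \eqref{eq:key} follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:gauge}}
Since $\|X_t\|_1$ is bounded, the $\phi_t$ are uniformly bi-Lipschitz and converge in $C^1$ as $t\to0$. Their limit $\phi^K$ is thus a $C^1$ diffeomorphism, and $G_t$ converges uniformly to $G(K)=(\phi^K)^*(\gamma+g[K])$. By Lemma \ref{lem:key} and \eqref{eq:strong}, the convergence takes place in $C^n$, and
\begin{equation}\label{eq:tail}
\|G_t(K)-G(K)\|_n\le c\,\big(t^\delta\|K\|+\|K_t-K\|_{n,n}\big).
\end{equation}
As $\phi^K$ is an isometry between two $C^{n-1}$ metrics, it is $C^n$ by Lemma \ref{lem:CH}.

Fix $t>0$. Uniformly for $u\in[t,\tau]$, the fields $\gamma_u$ and $X_u$, and hence the maps $\phi_u$, depend continuously on $K$ in $C^{n+1}$. Pullback of a $C^n$ tensor by a $C^{n+1}$ map is jointly continuous, so $K\mapsto G_t(K)$ is continuous into $C^n$. By \eqref{eq:tail} and \eqref{eq:strong}, $G_t\to G$ uniformly on compact subsets of $\cU$. A convergent sequence with its limit is compact, so $G$ is continuous. This proves (a).

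Now let $K^\circ=0$. Since $G_\tau-\gamma=g[K_\tau]$, taking $t=\tau$ in \eqref{eq:tail} gives $\|G(K)-\gamma\|_n\le c\|K\|$. Let $\bar X_u$ and $\bar B_u$ be defined like $X_u$ and $B_u$, but with the metric $\gamma$ in place of $\gamma_u$; they are linear in $K$. Along $\varepsilon_jK^j$, uniformly for $u\in[t,\tau]$, we have $\gamma_u\to\gamma$ and $\phi_u\to\mathrm{id}$ in $C^{n+1}$, and $\varepsilon_j^{-1}B_u\to\bar B_u$ in $C^n$. By \eqref{eq:Gdot},
\[
\varepsilon_j^{-1}\big(G_t(\varepsilon_jK^j)-\gamma\big)\longrightarrow\Lambda_tK:=g[K_\tau]+2\int_t^\tau\bar B_u\,du\quad\text{in }C^n.
\]
By \eqref{eq:tail} and \eqref{eq:strong}, $\varepsilon_j^{-1}\|G_t(\varepsilon_jK^j)-G(\varepsilon_jK^j)\|_n\to0$ as $t\to0$, uniformly in $j$. We can therefore exchange the two limits. So $\Lambda K=\lim_{t\to0}\Lambda_tK$ exists in $C^n$, satisfies \eqref{eq:had}, and has norm at most $c\|K\|$.

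Finally, the calculation leading to \eqref{eq:split} also gives $\partial_u\,g[K_u]=\Lie_{\bar X_u}\gamma-2\bar B_u$. Hence $\Lambda_tK=g[K_t]+\Lie_{Y_t}\gamma$, where $Y_t=\int_t^\tau\bar X_u\,du$ converges in $C^1$ as $t\to0$. This proves (b). \qed

\section{Necessity of the smoothness assumptions}\label{sec:sharp}

\subsection{Proof of Theorem \ref{thm:converse}}
We start with some linear algebra. For symmetric bilinear forms $S,S'$ on $\R^m$, write
\[
(S\wedge S')_{ijpq}=S_{ip}S'_{jq}+S_{jq}S'_{ip}-S_{iq}S'_{jp}-S_{jp}S'_{iq}.
\]
For a symmetric trilinear form $T$, write $\iota_zT=T(z,\cdot,\cdot)$.

\begin{lemma}\label{lem:alg}
Let $m\ge2$, and let $S_1,\dots,S_N$ span the symmetric bilinear forms on $\R^m$. If symmetric trilinear forms $T_1,\dots,T_N$ satisfy
\begin{equation}\label{eq:alg}
S_a\wedge\iota_zT_b+S_b\wedge\iota_zT_a=0\qquad\text{for all }a,b\text{ and }z,
\end{equation}
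then they all vanish.
\end{lemma}

\begin{proof}
A symmetric trilinear form that vanishes on every plane is zero, so we may assume that $m=2$. The only relevant component of $S\wedge S'$ is then $S_{11}S'_{22}+S_{22}S'_{11}-2S_{12}S'_{12}$, a non-degenerate pairing. Equation \eqref{eq:alg} is preserved under linear combinations of the pairs $(S_a,T_a)$. So we may assume that $S_a=0$ for $a>3$, and that $(S_{11},S_{22},S_{12})$ runs through the standard basis of $\R^3$ for $a=1,2,3$.

Non-degeneracy gives $T_a=0$ for $a>3$. Writing $A,B,D$ for $T_1,T_2,T_3$, the remaining equations are, for $z=1,2$,
\[
A_{22z}=B_{11z}=D_{12z}=0,\qquad D_{22z}=2A_{12z},\qquad D_{11z}=2B_{12z},\qquad A_{11z}=-B_{22z}.
\]
The first group says that $A_{122},A_{222},B_{111},B_{112},D_{112},D_{122}$ vanish. The second then gives $A_{112}=D_{222}=0$, the third $B_{122}=D_{111}=0$, and the fourth $A_{111}=B_{222}=0$.
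\end{proof}

In Theorem \ref{thm:converse}, (i) implies (ii) by Theorem \ref{thm:main}, and (ii) implies (iii) by definition. Assume (iii), and suppose that $f$ is a.s.\ $C^r$, where $3\le r<n$. It suffices to show that $f$ is a.s.\ $C^{r+1}$.

Call a $C^{r-1}$ Riemannian metric on $M$ \emph{good} if its curvature tensor is $C^{r-1}$. This is a Borel condition, unaffected by constant rescaling. If a $C^{r-1}$ metric is isometric to a $C^n$ metric, then the isometry is $C^r$ by Lemma \ref{lem:CH}. The curvature of the first metric is then the pullback of a $C^{n-2}$ tensor by a $C^r$ map, and so that metric is good. Hence the event that $g_k$ is good for all large $k$ has positive probability. By the Hewitt--Savage law its probability is one, and so
\begin{equation}\label{eq:good}
\P\{g_k\text{ is good}\}\to1.
\end{equation}

Let $v_1,v_2,\dots$ be further independent copies of $f$, and let $\nabla^2$ be the Hessian for $g$. By the strong law, $N^{-1}\sum_{a\le N}\nabla^2v_a\otimes\nabla^2v_a$ converges uniformly on $M$ to the covariance of $\nabla^2f$, which is non-singular. So we can fix $N$ such that, with probability more than $1/2$, the Hessians of $v_1,\dots,v_N$ span the symmetric bilinear forms at every point. Spanning is an open condition, and $g_k\to g$ in $C^1$. Thus, for large $k$, the same holds with probability at least $1/2$ for the Hessians taken with respect to $\gamma=kg_k$.

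If $v$ is one of the functions $v_a$ or $(v_a+v_b)/\sqrt2$, $a\ne b$, then $\gamma+dv\otimes dv$ has the law of $(k+1)g_{k+1}$. By \eqref{eq:good}, for large $k$ there is a positive probability that $\gamma$ and these finitely many metrics are all good, and that the Hessians span. By Fubini's theorem we can fix a deterministic good metric $\gamma$ for which this event has positive probability. We work on that event.

Let $D$ be the Levi-Civita connection of $\gamma$. Its Christoffel symbols are $C^{r-2}$, as are the tensors $S_a=D^2v_a$. Gauss's equation for the graph of $v$ in $(M,\gamma)\times\R$ reads, with a suitable sign convention for the curvature tensor $R$,
\[
R(\gamma+dv\otimes dv)=R(\gamma)+\frac{D^2v\wedge D^2v}{2(1+|dv|_\gamma^2)}.
\]
By goodness and polarisation, all the tensors $S_a\wedge S_b$ are $C^{r-1}$. Let $T_a$ be the symmetrisation of $DS_a$. By the Ricci identity, $DS_a-T_a$ is a sum of contractions of $R(\gamma)$ with $dv_a$, and so is $C^{r-1}$. Differentiating $S_a\wedge S_b$ covariantly, we see that for each coordinate field $z$,
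\[
S_a\wedge\iota_zT_b+S_b\wedge\iota_zT_a\quad\text{is }C^{r-2}.
\]
In a chart this is a linear system $\mathcal AT=w$ for $T=(T_a)$, in which $\mathcal A$ and $w$ are $C^{r-2}$. By Lemma \ref{lem:alg}, $\mathcal A$ is injective at each point, so $T=(\mathcal A^\top\mathcal A)^{-1}\mathcal A^\top w$ is $C^{r-2}$. Therefore $DS_a$ is $C^{r-2}$, and $S_a$ is $C^{r-1}$.

We have shown that $D^2f$ is $C^{r-1}$ with positive probability. A Borel linear subspace has Gaussian measure zero or one \cite[Chapter 2]{Bog}, so this holds a.s. By Fernique's theorem, $\|D^2f\|_{r-1}$ and $\|df\|_{r-1}$ are square integrable. Since $\E\{\partial_i\partial_jf\,\partial_pf\}=\Gamma^q_{ij}(g)\,g_{qp}$, it follows that
\[
\E\{(D^2f)_{ij}\,\partial_pf\}=\big(\Gamma_{ij}^q(g)-\Gamma_{ij}^q(\gamma)\big)\,g_{qp}
\]
is $C^{r-1}$. As $g$ is $C^n$, the symbols $\Gamma(\gamma)$ are $C^{r-1}$. Hence so is $\partial_i\partial_jf=(D^2f)_{ij}+\Gamma^q_{ij}(\gamma)\partial_qf$, and $f$ is a.s.\ $C^{r+1}$. \qed

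\subsection{Proof of Theorem \ref{thm:two}}
The curvature form of a $C^2$ metric on a surface is locally the differential of a $C^1$ one-form. On the other hand, Preiss \cite{Preiss} and McMullen \cite{McM} showed that some continuous functions are not divergences of Lipschitz vector fields. We need an example of this phenomenon in product form.

\begin{lemma}\label{lem:div}
There are continuous functions $a,b:[0,1]\to[-1,1]$ and probability measures $\mu,\nu$ on $[0,1]$ with the following property. If $w,F_1,F_2\in C^1([0,1]^2)$ satisfy
\[
w(x,y)\,a(x)\,b(y)=\partial_xF_1+\partial_yF_2,
\]
then $\bar w:=\iint w\,d\mu\,d\nu=0$.
\end{lemma}

\begin{proof}
Let $W(p,\tilde p)$ be the supremum of $|\int u\,dp-\int u\,d\tilde p|$ over $1$-Lipschitz functions $u$. We construct smooth probability densities $p_1,q_1,p_2,q_2,\dots$, in this order, compactly supported in $(0,1)$, such that
\begin{equation}\label{eq:W}
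(1+\|q_j'\|_{L^1})\,W(p_j,p_{j+1})\le2^{-j},\qquad(1+\|p_{j+1}'\|_{L^1})\,W(q_j,q_{j+1})\le2^{-j}.
\end{equation}
Start with any $p_1,q_1$. To obtain $p_{j+1}$, approximate $p_j$ sufficiently closely by a measure with finitely many atoms, all in $\{p_j>0\}$. Choose an open neighbourhood $O_{j+1}\subset\{p_j>0\}$ of the atoms with $\int_{O_{j+1}}p_j\le2^{-j-1}$, and smooth the atoms slightly, keeping the support inside $O_{j+1}$. Obtain $q_{j+1}$ in the same way. By \eqref{eq:W}, the densities converge to measures $\mu,\nu$, with $W(p_j,\mu)$ and $W(q_j,\nu)$ at most $2^{1-j}$.

For $j\ge2$, let $\chi_j:[0,1]\to[0,1]$ be continuous, equal to one on the support of $p_j$, and zero outside $O_j$. Put $\epsilon_j=(-1)^j/\sqrt j$ and
\[
a_J=\epsilon_1+\sum_{j=2}^J(\epsilon_j-\epsilon_{j-1})\chi_j .
\]
Since $\chi_{j+1}>0$ implies $\chi_j=1$, we have $|a_J|\le1$, and $a_J=\epsilon_J$ on the support of $p_J$. For $J'>J$, $a_{J'}$ equals $a_J$ outside $O_{J+1}$, and on $O_{J+1}$ it is a convex combination of the $\epsilon_j$ with $j\ge J$. So $a_J$ converges uniformly to a continuous function $a$. Defining $b$ likewise from the $q_j$, we have
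\begin{equation}\label{eq:ab}
\int|a-\epsilon_j|\,p_j\le2^{-j},\qquad\int|b-\epsilon_j|\,q_j\le2^{-j}.
\end{equation}

Write $\langle u\rangle_{i,j}=\iint u(x,y)\,p_i(x)q_j(y)\,dx\,dy$. Integration by parts and \eqref{eq:W} give
\[
\langle\partial_yF_2\rangle_{j+1,j}-\langle\partial_yF_2\rangle_{j,j}=O(2^{-j}),\qquad
\langle\partial_xF_1\rangle_{j+1,j+1}-\langle\partial_xF_1\rangle_{j+1,j}=O(2^{-j}).
\]
Consequently, using \eqref{eq:ab} in the second step,
\begin{align*}
\langle\partial_xF_1\rangle_{j+1,j+1}-\langle\partial_xF_1\rangle_{j,j}
&=\langle wab\rangle_{j+1,j}-\langle wab\rangle_{j,j}+O(2^{-j})\\
&=\bar w\,(\epsilon_{j+1}-\epsilon_j)\,\epsilon_j+O(2^{-j}).
\end{align*}
The partial sums of the left side are bounded, while $(\epsilon_{j+1}-\epsilon_j)\epsilon_j\le-1/j$. Hence $\bar w=0$.
\end{proof}

We now build the process. Put $\theta_1(x)=\int_0^xa$, $\theta_2(y)=\int_0^yb$ and $\mathbf t(\theta)=(\cos\theta,\sin\theta)$. Let $\sigma_1,\sigma_2$ be plane arcs with $\sigma_i'=\mathbf t(\theta_i)$ on $[0,1]$. Since $|\theta_i|\le1$, these arcs are graphs, and they extend to simple closed $C^2$ curves of unit speed, of lengths $\ell_1,\ell_2$. On $M=\R/\ell_1\mathbb Z\times\R/\ell_2\mathbb Z$, define
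\[
f(x,y)=\big\langle\xi,\,(\sigma_1(x),\sigma_2(y))\big\rangle,
\]
where $\xi$ is a standard Gaussian vector in $\R^4$. This process satisfies the standing assumptions and induces the metric $dx^2+dy^2$. We have $h^k=k^{-1/2}\,\Xi\,(\sigma_1,\sigma_2)$ for a standard Gaussian $k\times4$ matrix $\Xi$. For $k\ge4$, the Wishart matrix $Q=k^{-1}\Xi^\top\Xi$ has a density on the cone of positive definite matrices. In particular, $h^k$ is a.s.\ an embedding.

Let $\Psi_Q(\theta,\theta')\in(0,\pi)$ be the angle between $(\mathbf t(\theta),0)$ and $(0,\mathbf t(\theta'))$ in the inner product $Q$. It is real analytic in $(Q,\theta,\theta')$. On $[0,1]^2$, the coordinate fields have $g_k$-lengths of the form $l_1(x)$ and $l_2(y)$, and they meet at the angle $\psi=\Psi_Q(\theta_1(x),\theta_2(y))$. Thus
\[
e^1=l_1\,dx+l_2\cos\psi\,dy,\qquad e^2=l_2\sin\psi\,dy
\]
is a $C^1$ orthonormal coframe. Its connection form, determined by $de^1=\eta\wedge e^2$ and $de^2=-\eta\wedge e^1$, is $\eta=-\partial_x\psi\,dx$. This gives the classical formula for a Chebyshev net,
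\[
d\eta=\partial_x\partial_y\psi\;dx\wedge dy=w_Q(x,y)\,a(x)\,b(y)\,dx\wedge dy,
\]
where $w_Q=(\partial_\theta\partial_{\theta'}\Psi_Q)(\theta_1(x),\theta_2(y))$ is $C^1$.

Suppose that $g_k$ is isometric to a $C^2$ metric. The isometry is $C^2$ by Lemma \ref{lem:CH}. Near the image of the square, the $C^2$ metric has a $C^2$ orthonormal coframe, with a $C^1$ connection form. Pulling back, we obtain a $C^1$ orthonormal coframe for $g_k$, which we may orient like $(e^1,e^2)$, whose connection form $\eta'$ is $C^1$. The two coframes differ by a rotation through a $C^1$ angle, so $\eta-\eta'$ is exact and $d\eta=d\eta'$ as distributions. Lemma \ref{lem:div} now gives $\bar w_Q=0$.

However, $\bar w_Q$ is a real analytic function on the connected cone of positive definite matrices, and it is not identically zero. To see this, let $Q$ be the identity matrix with its $(2,4)$ and $(4,2)$ entries replaced by a small $\lambda>0$. Then $\Psi_Q=\arccos(\lambda\sin\theta\sin\theta')$, and
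\[
w_Q=-\lambda\cos\theta_1\cos\theta_2+O(\lambda^3)
\]
is negative on the whole square. The zero set of $\bar w_Q$ therefore has Lebesgue measure zero, and so has probability zero. \qed

\end{document}
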